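\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\bc}{\beta_{\mathrm{critical}}}
\newcommand{\Fa}{F_{\mathrm{ann}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{Optimality of Critical Weight-Initialization for the Onset of Learning in Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yasuda, Maeno, and Takahashi proposed to initialize a restricted Boltzmann machine (RBM) at its spin-glass transition point, expecting that such an RBM is the easiest to move by learning.
In this study, we prove a precise form of this expectation for the exact gradient flow of the log likelihood, with $n$ visible and $m=\alpha n$ hidden $\{-1,1\}$-variables and $n\to\infty$.
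The dataset is arbitrary, provided that it has a macroscopic principal component.
We consider the onset of learning, at which the samples of the RBM first become correlated with the data.
For every initial variance, including those in the spin-glass phase, the learning before the onset is shown to follow a closed equation for a single hidden unit.
The onset time is determined exactly up to and including the transition point, and it is bounded from below beyond that point.
When the hidden layer is sufficiently wide, or the data are sufficiently noisy, the distance that the weights travel before the onset has a unique minimizer among all initial variances.
The minimizer does not depend on the dataset, and it is exactly the transition point $\sigma^2=1/\sqrt{nm}$.
For wide RBMs, Xavier, LeCun, and He initializations require a distance that is larger by a factor of order at least $\alpha^{1/4}$.
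\end{abstract}

\section{Introduction}
\label{sec:intro}

A restricted Boltzmann machine (RBM) represents a distribution of $n$ visible variables by coupling them to $m$ hidden variables~\cite{Smolensky,Hinton}.
It is trained by gradient ascent on the log likelihood, usually from independent Gaussian weights.
For feed-forward networks, the variance of such weights is prescribed by LeCun~\cite{LeCun}, Xavier~\cite{Glorot}, or He~\cite{He} initialization.
Yasuda, Maeno, and Takahashi~\cite{YMT} proposed a corresponding dataset-free rule for RBMs.
They chose the variance that maximizes a layer correlation (LC), evaluated by the replica-symmetric method, and found numerically that for $\{-1,1\}$-variables it is the spin-glass transition point.
Their interpretation is that a small update suffices to change the state of a critical RBM.
The connection with learning was a hypothesis supported by experiments.

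To settle this connection, one has to follow the learning itself when $m$ is proportional to $n$.
Decelle, Fissore, and Furtlehner~\cite{DFF17,DFF18} and Bachtis et al.~\cite{Bachtis} found by methods of statistical physics that learning begins with a phase transition, at which the RBM condenses along a principal direction of the data; see also reference~\cite{Tulinski} for a spherical model.
Reference~\cite{DFF18} gives a replica-symmetric phase diagram under the assumption that the weights remain a low-rank matrix plus independent noise.
Rigorous learning dynamics were obtained by Xu, Krzakala, and Zdeborov\'a~\cite{Xu} for a bounded number of hidden variables, and by Khoo and Pan~\cite{Khoo} for a variational-inference objective with a polynomially larger hidden layer.
To our knowledge, no rigorous result compares initializations across the spin-glass transition.
The main obstacle is that the gradient contains the correlations of a spin glass whose couplings have already been modified by those correlations.

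This study treats the exact gradient flow up to its first transition, which we call the onset of learning.
Two thresholds compete.
The learned signal has to overcome the entropy of the visible layer, and larger initial weights help because they amplify each update.
The signal also has to stand out from the random initial weights, and here larger weights hurt.
The two thresholds coincide at the spin-glass transition point.
We prove that, for wide RBMs or noisy data, this point is the unique minimizer of the distance traveled before the onset.

The second threshold has a static predecessor.
In the Sherrington--Kirkpatrick (SK) model with a uniform ferromagnetic bias, Nishimori's gauge inequality~\cite{Nishimori} excludes order at small bias, and the phase boundary was recently studied by Dey and Kang~\cite{DK} and determined by Pei~\cite{Pei}.
We use the gauge idea through the second-moment method for spiked matrices~\cite{MRZ,Perry}.
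Two further steps are needed here.
Principal directions of data are not uniform, which we handle by Panchenko's theory of asymptotic Gibbs measures~\cite{PanUltra,PanBook}.
The updates depend on the disorder, which we handle by a uniform version of Chatterjee's multiple-valley phenomenon~\cite{Chatterjee}.
Neither the replica trick nor the value of the low-temperature free energy is used.

Section~\ref{sec:rbm} defines the onset and states the two theorems.
The first is proved in section~\ref{sec:analysis}.
Section~\ref{sec:comparison} proves the second and compares standard initializations.
Section~\ref{sec:summary} discusses the scope of the results and the remaining problems.

\section{Restricted Boltzmann Machine and Onset of Learning}
\label{sec:rbm}

For $v\in\{-1,1\}^n$, $h\in\{-1,1\}^m$, and $\theta=(W,b,c)$, let
\begin{align*}
P(v,h\mid\theta):=\frac{1}{Z(\theta)}\exp\big(b\cdot v+c\cdot h+v^{\top}Wh\big),\qquad F(\theta):=\frac1n\ln Z(\theta).
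\end{align*}
We call $F$ the free energy, omitting the usual minus sign, and write $F(W)$ when $b=c=0$.
Gibbs averages are denoted by $\langle\cdots\rangle$.
The ratio $\alpha=m/n$ is fixed as $n\to\infty$.
The initial parameter is $\theta_0=(W_0,0,0)$, where $W_0$ has independent centered Gaussian entries with standard deviation $\sigma=\beta/\sqrt{n+m}>0$.
The transition point is $\bc^2=\sqrt\alpha+1/\sqrt\alpha$~\cite{Barra}.
We use the notation
\begin{align*}
\gamma:=\frac{\beta^2}{\bc^2}=\sigma^2\sqrt{nm},\qquad \lambda:=\frac1{\sqrt\alpha},\qquad s:=\sigma\sqrt n=\sqrt{\gamma\lambda}.
\end{align*}
Thus the initialization of reference~\cite{YMT} is $\gamma=1$.
The symbol $\|\cdot\|$ denotes the Euclidean (or Frobenius) norm, and $z,z_1,z_2,\ldots$ are standard Gaussian variables independent of everything else.

A dataset is any distribution $D=D_n$ on $\{-1,1\}^n$ that does not depend on $W_0$, e.g., the empirical distribution of any number of data points.
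Its log likelihood is $L(\theta):=\E_D\ln P(v\mid\theta)=n(A(\theta)-F(\theta))$, where
\begin{align*}
A(\theta):=\frac1n\E_D\Big[b\cdot v+\sum_{j=1}^m\ln2\cosh(c_j+w_j\cdot v)\Big]
\end{align*}
and $w_j$ is the $j$th column of $W$.
All parameters are trained by the exact gradient flow
\begin{align}
\dot\theta=\frac1n\nabla L(\theta)=\nabla A(\theta)-\nabla F(\theta),\qquad\theta(0)=\theta_0.
\label{eq:flow}
\end{align}

Let $\mu_1^{(n)}\ge\mu_2^{(n)}\ge\cdots$ be the eigenvalues of $\E_D[vv^\top]/n$, which sum to one, and let $e_1,e_2,\ldots$ be orthonormal eigenvectors.
Set $x_k(v):=e_k\cdot v/\sqrt n$.
We assume that the finite-dimensional distributions of $(x_k(v))_{k\ge1}$ under $D_n$ converge to those of a random sequence $x$.
This holds along a subsequence of any sequence of datasets.
Then $\|x\|\le1$ and $\E[xx^\top]$ is diagonal, with entries $\mu_k:=\lim_n\mu_k^{(n)}$.
The only substantive assumption is
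\begin{align*}
\mu:=\mu_1>0.
\end{align*}
We fix any $\delta\in(0,1]$ such that $\|x\|\le\delta$ almost surely.
The choice $\delta=1$ is always allowed, and a smaller $\delta$ describes noisy data.

The correlation between a sample $v$ of the RBM and an independent data point $v'$ is measured by
\begin{align*}
Q(\theta):=\E_{v'\sim D}\Big\langle\Big(\frac{v\cdot v'}{n}\Big)^2\Big\rangle=\sum_k\mu_k^{(n)}\langle x_k(v)^2\rangle.
\end{align*}
The \emph{onset time} and the \emph{onset distance} are defined by
\begin{align*}
T(\gamma):=\sup\Big\{t\ge0\;\Big|\;\lim_{n\to\infty}\int_0^t\E\,Q(\theta(t'))\,dt'=0\Big\},\qquad
\ell(\gamma):=\lim_{n\to\infty}\int_0^{T(\gamma)}\|\dot W(t)\|_{\op}\,dt,
\end{align*}
where the last limit is in probability.
The distance $\ell$ does not depend on the learning-rate schedule.
It is the training time needed when the weight gradient is normalized to unit operator norm, and it is our measure of how easily the initial RBM is moved.\footnote{We do not work with the LC itself. At $b=0$ it vanishes for every $\beta$, because reversing the $i$th row of $W_0$ reverses the covariance of $v_i$ and $h_j$. The peak at $\bc$ in reference~\cite{YMT} was obtained with small nonzero biases.}

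The limiting dynamics is an equation for one hidden unit.
Let $g=(g_k)_{k\ge1}$ be independent standard Gaussian variables, and define the \emph{Hebbian flow} by
\begin{align}
\dot y=\E_x\big[x\,f(x\cdot y;\|x\|^2)\big],\quad y(0)=g,\qquad
f(p;q):=\frac1s\E_z\tanh\big(s(p+\sqrt{1-q}\,z)\big).
\label{eq:hebb}
\end{align}
The series $x\cdot g$ converges in mean square, and equation (\ref{eq:hebb}) is a Lipschitz differential equation for the square-summable sequence $y-g$.
For a random sequence $Y$, put $\|Y\|_2:=(\E\|Y\|^2)^{1/2}$ and $N(Y):=\sup_{\|a\|=1}(\E(a\cdot Y)^2)^{1/2}\le\|Y\|_2$.
The learned signal and its deviation from Gaussianity are
\begin{align*}
\Lambda(t):=N(y(t))^2-1,\qquad
\nu(t):=\sup_{\|a\|=1}\ \sup_{|\varphi''''|\le1}\big|\E\varphi(a\cdot y(t))-\E\varphi(\varsigma_az)\big|,
\end{align*}
where $\varsigma_a^2:=\E(a\cdot y(t))^2$.
Coordinates of large index show that $\Lambda\ge0$.
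Finally, let
\begin{align*}
\kappa:=\E\sech^2(sz),\qquad\kappa_*:=\E\sech^2\big(s\sqrt{1-\delta^2}\,z\big)\le1.
\end{align*}

\begin{theorem}
\label{thm:dynamics}
The following statements hold for every $\alpha>0$, every $\gamma>0$, and every dataset with $\mu>0$.
\begin{itemize}
\item[(a)] $T=T(\gamma)$ is finite. For $t\le T$, in probability, $\int_0^t\|\nabla F(\theta)\|^2\to0$,
\begin{align*}
\frac{L(\theta(t))-L(\theta_0)}{n}\to\alpha s^2\int_0^t\|\dot y\|_2^2,\qquad\text{and}\qquad
\int_0^t\|\dot W\|_{\op}\to\sqrt\alpha\,s\int_0^tN(\dot y).
\end{align*}
\item[(b)] If $\gamma\le1$, then $T=\inf\{t\mid\Lambda(t)>\lambda/\gamma\}$.
\item[(c)] For every $\gamma$, $T\ge\ln(1+\lambda)/(2\mu\kappa_*)$.
\item[(d)] If $\gamma>1$, then $T\ge t_0$ whenever every $t<t_0$ satisfies
\begin{align}
\Lambda(t)<\lambda-4s^2e^{s^2(1+\lambda)}(6+2\alpha^{1/4})(\gamma-1)\,\nu(t).
\label{eq:glass}
\end{align}
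\end{itemize}
\end{theorem}

The values $\lambda/\gamma$ in (b) and $\lambda$ in (d) are the two thresholds mentioned in section~\ref{sec:intro}.
They lead to the dataset-free function
\begin{align}
\ell_0(\gamma):=\sqrt{\gamma\sqrt\alpha+\max(1,\gamma)}-\sqrt{\gamma\sqrt\alpha},
\label{eq:l0}
\end{align}
which decreases for $\gamma<1$, increases for $\gamma>1$, and has a cusp at $\gamma=1$.

\begin{theorem}
\label{thm:optimal}
For every $B\ge1$ there is $\eta_0(B)>0$ with the following property. If
\begin{align}
\delta\le B\sqrt{\alpha\mu}\qquad\text{and}\qquad\eta:=\frac{\delta^3}{\sqrt{\alpha\mu}}\le\eta_0(B),
\label{eq:hyp}
\end{align}
then
\begin{align*}
\ell(\gamma)>\ell(1)\qquad\text{for every }\gamma\in(0,\infty)\text{ with }\gamma\ne1.
\end{align*}
Moreover, for fixed $B$ and $\gamma$ and as $\eta\to0$, $\ell(\gamma)=(1+O(\eta))\ell_0(\gamma)$ if $\gamma\le1$, and $\ell(\gamma)\ge(1-O(\eta))\ell_0(\gamma)$ if $\gamma>1$.
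\end{theorem}

Taking $B=\delta=1$ gives an absolute constant $C_0$ such that $\bc$ is the unique optimal initialization for \emph{every} dataset, as soon as $\alpha\ge C_0/\mu$.
For any fixed $\alpha$, condition (\ref{eq:hyp}) also holds for sufficiently noisy data (section~\ref{sec:examples}).

\section{Statistical Mechanical Analysis}
\label{sec:analysis}

We first record two properties of the Hebbian flow.
A convolution of symmetric unimodal functions is largest at the origin, so $0\le\partial_pf\le\kappa_*$ for $q\le\delta^2$.
The Jacobian $\E_x[xx^\top\partial_pf]$ of equation (\ref{eq:hebb}) is therefore positive semidefinite, with norm at most $\mu\kappa_*$.
Consequently,
\begin{align}
\|\dot y(t)\|\ge\|\dot y(0)\|,\qquad\|\dot y(t)-\dot y(0)\|\le(e^{\mu\kappa_*t}-1)\|\dot y(0)\|,\qquad N(\dot y(0))\ge\kappa\mu.
\label{eq:speed}
\end{align}
The last bound holds because the covariance of $g_1$ and the first coordinate of $\dot y(0)$ is $\kappa\mu$, by Gaussian integration by parts.
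Next, for $\|a\|=1$, $a\cdot y(t)$ is an odd function of $g$ with Lipschitz constant $J=e^{\mu\kappa_*t}$.
By the Clark--Ocone formula, it is a Brownian stochastic integral over $[0,1]$ whose integrand $H$ has norm at most $J$.
Adding the integral of $(J^2-\|H\|^2)^{1/2}$ against an independent Brownian motion produces a Gaussian variable of variance $J^2$.
Jensen's inequality then gives
\begin{align}
\E\varphi(a\cdot y(t))\le\E\varphi(e^{\mu\kappa_*t}z)\qquad\text{for every convex }\varphi.
\label{eq:convex}
\end{align}
In particular, $\nu(t)<\infty$.

We compare the learning with a trajectory built from the Hebbian flow.
Fix $K$ with $\mu_K>0$.
Let $U:=(e_1,\ldots,e_K)$ and $P_\perp:=I-UU^\top$, and let a superscript $K$ on a sequence denote its first $K$ coordinates.
Since $\sum_k\mu_k^{(n)}e_{k,i}^2=1/n$, the entries of $\sqrt n\,U$ are bounded as $n\to\infty$.
For $j\le m$, let $y_j$ be the Hebbian flow whose initial value consists of $U^\top w_j(0)/\sigma$ followed by fresh Gaussian variables.
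The $y_j$ are independent copies of $y$ and are independent of $P_\perp W_0$.
Define
\begin{align*}
W^K(t):=P_\perp W_0+\sigma U\big(y_1^K(t),\ldots,y_m^K(t)\big),\qquad\theta^K(t):=(W^K(t),0,0),
\end{align*}
so that $\theta^K(0)=\theta_0$.
The symbol $o(1)$ denotes a quantity that tends to zero in probability as $n\to\infty$, and $o_*(1)$ one that does so when $n\to\infty$ and then $K\to\infty$.
If only finitely many $\mu_k$ are positive, $K\to\infty$ means that $K$ is the last such index.
Appendix~\ref{app:hebb} shows that, for every $t$,
\begin{align}
\|\dot\theta^K(t)-\nabla A(\theta^K(t))\|=o_*(1).
\label{eq:consistent}
\end{align}

\subsection{Free energy evaluation near the initial RBM}
\label{sec:initial}

Let $F_0:=\E F(W_0)$, which may depend on $n$, and let $\Fa:=n^{-1}\ln\E Z(\theta_0)=(1+\alpha)\ln2+\alpha s^2/2\ge F_0$.
By Gaussian concentration, $F(W_0)$ deviates from $F_0$ by more than $\epsilon$ with probability at most $2e^{-n\epsilon^2/(2\alpha s^2)}$.

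Since $\ln\cosh\sqrt{\,\cdot\,}$ is concave, Chernoff's bound gives, for a unit vector $e$ and $r\ge0$,
\begin{align}
2^{-n}\#\{v\mid e\cdot v\ge r\sqrt n\}\le\inf_{p\ge0}e^{-n(pr-\ln\cosh p)}\le e^{-n(r^2/2+r^4/12)}.
\label{eq:entropy}
\end{align}
Let $\pi(\rho,\rho')$ be the probability that two independent uniform configurations have overlaps $R_{\mathrm v}:=v\cdot v'/n=\rho$ and $R_{\mathrm h}:=h\cdot h'/m=\rho'$.
Equation (\ref{eq:entropy}) implies
\begin{align}
\pi(\rho,\rho')\,e^{\sqrt{nm}\,|\rho\rho'|}\le e^{-(n\rho^4+m\rho'^4)/12}.
\label{eq:second}
\end{align}
For $\gamma\le1$ it follows that $\E Z^2/(\E Z)^2=\sum\pi(\rho,\rho')e^{\gamma\sqrt{nm}\rho\rho'}\le(n+1)(m+1)$.
The Paley--Zygmund inequality and concentration give the known formula $F_0=\Fa+o(1)$~\cite{Barra}.
For $\gamma>1$, we bound the convex function $s\mapsto F_0$ from below by its limiting tangent at $s=\sqrt\lambda$.
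Together, these give
\begin{align}
0\le\Fa-F_0\le\frac{\sqrt\alpha}{2}(\sqrt\gamma-1)_+^2+o(1)\le\frac{\sqrt\alpha}{8}(\gamma-1)_+^2+o(1).
\label{eq:gap}
\end{align}

The next two lemmas hold for every $\gamma$.
The first says that no bounded update can lower the free energy, even if it is chosen after seeing $W_0$.
It is proved in Appendix~\ref{app:rigid}.

\begin{lemma}
\label{lem:rigid}
For every fixed $R$, $\inf_{\|\Delta\|\le R}F(W_0+\Delta)=F_0+o(1)$.
\end{lemma}

\begin{lemma}
\label{lem:barrier}
Uniformly over deterministic $p\in\mathbb R^n$ and $q\in\mathbb R^m$ with $\|p\|^2\le n$, $\|q\|^2\le m$, and entries bounded by a fixed constant,
\begin{align*}
\E F\big(W_0+\sigma(nm)^{-1/4}pq^\top\big)\le F_0+o(1).
\end{align*}
\end{lemma}

\begin{proof}
Divide the hidden configurations into finitely many bins, on each of which $q\cdot h/m$ varies by at most $\epsilon$.
On each bin, the rank-one term equals a bounded visible bias proportional to $p$, up to $O(\epsilon n)$.
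Lemma~\ref{lem:flat} in Appendix~\ref{app:flat} shows that the mean free energy of the bin does not decrease, up to $o(1)$, if every $p_i$ is replaced by $\|p\|/\sqrt n$.
By concentration, the total mean free energy is the maximum over the bins up to $o(1)$.
Letting $\epsilon\to0$, we may thus assume that $p$ is a constant vector.
Exchanging the layers, we may assume the same for $q$.

Now every entry of $W_0$ is shifted by $\vartheta\sigma(nm)^{-1/4}$, with $0\le\vartheta\le1$.
Multiply the rows and the columns by independent uniform signs, which leaves $F$ unchanged.
The density of the resulting matrix with respect to the law of $W_0$ has second moment
\begin{align*}
\sum_{\rho,\rho'}\pi(\rho,\rho')e^{\vartheta^2\sqrt{nm}\rho\rho'}\le(n+1)(m+1).
\end{align*}
By the Cauchy--Schwarz inequality, the event $F>F_0+\epsilon$ still has exponentially small probability, and the claim follows by concentration.
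\end{proof}

\subsection{Free energy evaluation along the Hebbian flow}
\label{sec:along}

Fix $t$ and $K$.
Partition the unit ball of $\mathbb R^K$ into finitely many cells of diameter at most $\epsilon$, and discard those that contain no $x^K(v)$.
In a cell $\cell$, choose a point $ra$ with $r\ge0$ and $\|a\|=1$.
For independent copies $\zeta_j$ of a real random variable $\zeta$, and for $\tau\ge0$, define
\begin{align*}
\Psi_\cell(\zeta)&:=\frac1n\E\ln\sum_{v:\,x^K(v)\in\cell}\ \sum_h\exp\Big(v^\top P_\perp W_0h+sr\sum_j\zeta_jh_j\Big),\\
\Phi_\cell(\tau)&:=\frac1n\E\ln\sum_{v:\,x^K(v)\in\cell}\ \sum_h\exp\Big(v^\top W_0h+\tau\sum_jz_jh_j\Big).
\end{align*}
In this subsection, $\simeq$, $\lesssim$, and $\gtrsim$ hide additive errors that vanish when $n\to\infty$ and then $\epsilon\to0$.
All the free energies involved have variance $O(1/n)$ by the Efron--Stein and Gaussian Poincar\'e inequalities.
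Hence the free energy of $W^K(t)$ restricted to $\cell$ is $\simeq\Psi_\cell(a\cdot y)$, and that of a union of cells is the maximum over the cells.
We need three estimates.

First, apply Jensen's inequality in $W_0$, the bound $\ln\cosh p\le p^2/2$, and equation (\ref{eq:entropy}).
Since $v^\top P_\perp W_0h$ has variance $ms^2(1-\|x^K(v)\|^2)$, we obtain
\begin{align}
\Psi_\cell(a\cdot y)\lesssim\Fa+\frac{\alpha s^2\Lambda-1}{2}r^2-\frac{r^4}{12}.
\label{eq:annealed}
\end{align}

Second, as a function of one $\zeta_j$, the logarithm in $\Psi_\cell$ has the form $\mathrm{const}+\ln\cosh(sr\zeta_j+\mathrm{const})$.
It is convex, and its fourth derivative is bounded by $2s^4r^4$.
Replacing the $\zeta_j$ one at a time, as in Lindeberg's method, gives
\begin{align}
|\Psi_\cell(a\cdot y)-\Psi_\cell(\varsigma_az)|\le2\alpha s^4r^4\nu,\qquad
\Psi_\cell(a\cdot y)\le\Psi_\cell(e^{\mu\kappa_*t}z),
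\label{eq:lindeberg}
\end{align}
where the second bound uses equation (\ref{eq:convex}).
By convexity, $\Psi_\cell(\varsigma z)$ is nondecreasing in $\varsigma\ge0$.

Third, for $\lambda'\ge0$, we realize $\sqrt{1+\lambda'}\,z$ as $Ua\cdot w_j(0)/\sigma+\sqrt{\lambda'}z_j$.
This restores the part of $W_0$ removed by $P_\perp$, and yields
\begin{align}
\Psi_\cell(\sqrt{1+\lambda'}\,z)\simeq\Phi_\cell(sr\sqrt{\lambda'}).
\label{eq:PsiPhi}
\end{align}
For $\lambda'=\lambda$, the right-hand side is $\simeq$ the mean free energy of $W_0+\sigma(nm)^{-1/4}pq^\top$ restricted to $\cell$, where $p=\sqrt n\,Ua$ and $q_j=z_j$.
Truncating the $z_j$ at a large constant costs arbitrarily little and makes $\|q\|^2\le m$ with probability tending to one.
Thus Lemma~\ref{lem:barrier} gives $\Phi_\cell(sr\sqrt\lambda)\lesssim F_0$.
Moreover, integration by parts gives
\begin{align*}
\frac{\partial\Phi_\cell}{\partial(\tau^2)}=\frac1{2n}\sum_j\big(1-\E\langle h_j\rangle^2\big)\ge\frac\alpha2e^{-s^2-\tau^2}.
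\end{align*}
To see the inequality, put $X:=w_j(0)\cdot v+\tau z_j$ and let $\langle\cdots\rangle'$ be the Gibbs average without the unit $j$.
Then $1-\langle h_j\rangle^2\ge\langle\sech^2X\rangle=\langle\sech X\rangle'/\langle\cosh X\rangle'\ge(\langle\cosh X\rangle')^{-2}$, and Jensen's inequality applies with $\E\langle\cosh X\rangle'=e^{(s^2+\tau^2)/2}$.
Integrating in $\tau^2$, we obtain
\begin{align}
\Psi_\cell(\sqrt{1+\lambda'}\,z)\lesssim F_0-\frac{\alpha s^2}{2}e^{-s^2(1+\lambda)}(\lambda-\lambda')r^2\qquad(0\le\lambda'\le\lambda).
\label{eq:margin}
\end{align}

We call the time $t$ \emph{stable} if there is $c_t>0$, independent of $K$, such that for every $r\in[0,1]$ the free energy of $W^K(t)$ restricted to $\|x^K(v)\|\ge r$ is at most $F_0-c_tr^4+o(1)$.

\begin{lemma}
\label{lem:stable}
The time $t$ is stable in each of the following cases: (i) $\gamma\le1$ and $\Lambda(t)\le\lambda/\gamma$; (ii) $e^{2\mu\kappa_*t}<1+\lambda$; (iii) $\gamma>1$ and equation (\ref{eq:glass}) holds.
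\end{lemma}

\begin{proof}
It suffices to show that $\Psi_\cell(a\cdot y)\lesssim F_0-c_tr^4$ for every cell.
Because $\alpha s^2=\gamma/\lambda$, case (i) follows from equations (\ref{eq:gap}) and (\ref{eq:annealed}).
Case (ii) follows from equations (\ref{eq:lindeberg}) and (\ref{eq:margin}).
In case (iii), put $r_1^2:=(6+2\alpha^{1/4})(\gamma-1)$.
For $r\le r_1$, the same two equations give
\begin{align*}
\Psi_\cell(a\cdot y)-F_0\lesssim-\alpha s^2r^2\Big\{\frac12e^{-s^2(1+\lambda)}(\lambda-\Lambda)-2s^2r_1^2\nu\Big\},
\end{align*}
and the quantity in braces is positive by equation (\ref{eq:glass}).
For $r\ge r_1$, equations (\ref{eq:gap}) and (\ref{eq:annealed}) with $\Lambda\le\lambda$ give
\begin{align*}
\Psi_\cell(a\cdot y)-F_0\lesssim\frac{\sqrt\alpha}{8}(\gamma-1)^2-\frac{r^2\{r^2-6(\gamma-1)\}}{12}\le\Big(\frac18-\frac13\Big)\sqrt\alpha\,(\gamma-1)^2.
\end{align*}
Since $r\le1$, both bounds have the required form.
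\end{proof}

The next lemma shows that case (i) is sharp, including at $\gamma=1$.

\begin{lemma}
\label{lem:unstable}
If $\gamma\le1$ and $\Lambda(t)>\lambda/\gamma$, there is $c_t>0$ such that $F(W^K(t))\ge F_0+c_t-o(1)$ for all sufficiently large $K$.
\end{lemma}

\begin{proof}
Let $\Gamma(\xi):=\E(\xi\cdot y)^2-\|\xi\|^2$, a bounded quadratic form that does not involve the coordinates with $\mu_k=0$.
Choose a unit vector $a_0$, supported on finitely many of the other coordinates, and a number $\lambda'$ with $1/(\alpha s^2)<\lambda'<\Gamma(a_0)$.
Choose $\epsilon_0\in(0,1)$ such that $4\epsilon_0<\alpha s^2\lambda'-1$ and $\Gamma(\xi)\ge\lambda'$ for $\|\xi-a_0\|\le\epsilon_0$.
Take $K$ large enough to cover the support of $a_0$.
The constants below do not depend on $K$.

For small $r_0>0$ and $\tau:=sr_0\sqrt{\lambda'}$, let $\tilde F$ be the mean free energy of the RBM with weights $W_0$, visible bias $b=r_0\sqrt n\,Ua_0$, and hidden biases $\tau z_j$.
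We claim that
\begin{align}
\tilde F\gtrsim\Fa+\frac{r_0^2+\alpha\tau^2}{2}-Cr_0^{9/4}.
\label{eq:response}
\end{align}
Note that $\|b\|^2=nr_0^2$ and $|b_i|\le Cr_0$.
By the symmetry of $W_0$, we may multiply the $b_i$ by independent signs.
By the replacement argument used for equation (\ref{eq:lindeberg}), we may replace those signs by standard Gaussian variables, at a cost $Cr_0^4$.
Now multiply all the biases by $\sqrt\vartheta$, with $0\le\vartheta\le1$.
The derivative of the mean free energy in $\vartheta$ is
\begin{align*}
\frac1{2n}\sum_ib_i^2\big(1-\E\langle v_i\rangle^2\big)+\frac{\tau^2}{2n}\sum_j\big(1-\E\langle h_j\rangle^2\big)
\ge\frac{r_0^2+\alpha\tau^2}{2}-Cr_0^2\,\E\langle|R_{\mathrm v}|+|R_{\mathrm h}|\rangle.
\end{align*}
With probability tending to one, the biases change every energy by at most $Cr_0n$, and $Z(\theta_0)\ge e^{n(\Fa-r_0)}$.
Also, by equation (\ref{eq:second}) and Markov's inequality, the pairs with $R_{\mathrm v}^4+\alpha R_{\mathrm h}^4\ge C'r_0$ contribute at most $e^{n(2\Fa+r_0-C'r_0/12)}$ to $Z(\theta_0)^2$, again with probability tending to one.
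Taking $C'$ large gives $\E\langle|R_{\mathrm v}|+|R_{\mathrm h}|\rangle\le Cr_0^{1/4}+o(1)$, uniformly in $\vartheta$.
This proves equation (\ref{eq:response}).

A cell with chosen point $\xi=ra$ contributes $\simeq\Phi_\cell(\tau)+r_0a_0\cdot\xi$ to $\tilde F$.
By Jensen's inequality and equation (\ref{eq:entropy}), this is
\begin{align*}
\lesssim\Fa+\frac{r_0^2+\alpha\tau^2}{2}-\frac{\|\xi-r_0a_0\|^2}{2}.
\end{align*}
For small $r_0$, the maximizing cell therefore has $\|\xi-r_0a_0\|\le\epsilon_0r_0$.
For this cell, $s^2\Gamma(\xi)\ge\tau^2$.
Equations (\ref{eq:lindeberg}), (\ref{eq:PsiPhi}), and (\ref{eq:response}) now give
\begin{align*}
\Psi_\cell(a\cdot y)\gtrsim\Phi_\cell(\tau)-Cr_0^4\gtrsim\tilde F-(1+\epsilon_0)r_0^2-Cr_0^4\gtrsim\Fa+\epsilon_0r_0^2-Cr_0^{9/4}.
\end{align*}
Fixing a sufficiently small $r_0$ completes the proof.
\end{proof}

\subsection{Onset-time evaluation}
\label{sec:onset}

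We now prove Theorem~\ref{thm:dynamics}, working on a bounded time interval.
The gradients $\nabla A$ and $\nabla F$ and the velocity $\dot\theta^K$ are bounded uniformly in $n$ and $K$, so the error terms below can be integrated by dominated convergence.
The gradient $\nabla A$ is $2$-Lipschitz, and $F$ is convex.
Each bias moves at speed at most $2/n$, so the biases change $F$ by $O(1/n)$.
Lemma~\ref{lem:rigid} therefore gives, uniformly in time,
\begin{align}
F(\theta)\ge F_0-o(1),\qquad\nabla F(\theta)\cdot(\theta-\theta_0)\ge F(\theta)-F(\theta_0)\ge-o(1).
\label{eq:rigidflow}
\end{align}
Differentiating $\|\theta-\theta^K\|^2$ and using equations (\ref{eq:flow}) and (\ref{eq:consistent}) and Gronwall's inequality, we obtain
\begin{align}
\sup_{[0,t]}\|\theta-\theta^K\|^2\le C\int_0^t\big[\nabla F(\theta)\cdot(\theta^K-\theta)\big]_++o_*(1).
\label{eq:gronwall}
\end{align}

\emph{Step 1: if every $t'<t$ is stable, then $T\ge t$.}
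By convexity, stability with $r=0$, and equation (\ref{eq:rigidflow}), the integrand in equation (\ref{eq:gronwall}) is at most $[F(\theta^K)-F(\theta)]_+=o(1)$.
Hence $\|\theta-\theta^K\|=o_*(1)$.
Restricted free energies are uniformly Lipschitz in $\theta$.
Under $\theta(t')$, the Gibbs probability of $\|x^K(v)\|\ge r$ is thus at most $\exp\{-n(c_{t'}r^4-o_*(1))\}$.
On the complementary event, $\sum_k\mu_k^{(n)}x_k(v)^2\le r^2+\mu_{K+1}^{(n)}$.
Letting $n\to\infty$, $K\to\infty$, and $r\to0$ in this order gives $\E Q(\theta(t'))\to0$.

\emph{Step 2: the learning follows the Hebbian flow before the onset.}
Let $t<T$.
Since $|f|\le1/s$, we have $|x^K(v)\cdot\dot y_j^K|\le s^{-1}(\sum_{k\le K}\mu_kx_k(v)^2)^{1/2}$.
Therefore, for every $\theta$ and $t'$,
\begin{align}
|\nabla F(\theta)\cdot\dot\theta^K(t')|=\frac sn\Big|\Big\langle\sum_jh_j\,x^K(v)\cdot\dot y_j^K(t')\Big\rangle\Big|\le\alpha\sqrt{Q(\theta)}+o(1).
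\label{eq:orth}
\end{align}
Integrating in $t'$ gives $|\nabla F(\theta)\cdot(\theta^K-\theta_0)|\le\alpha t\sqrt{Q(\theta)}+o(1)$, and $\int_0^t\sqrt{Q(\theta)}=o(1)$ by the definition of $T$.
Equations (\ref{eq:rigidflow}) and (\ref{eq:gronwall}) again yield $\sup_{[0,t]}\|\theta-\theta^K\|=o_*(1)$.
It follows that
\begin{align*}
-o(1)\le F(\theta)-F(\theta_0)\le\nabla F(\theta)\cdot(\theta-\theta_0)\le\alpha t\sqrt{Q(\theta)}+o_*(1).
\end{align*}
Thus $\int_0^t|F(\theta)-F_0|=o(1)$.
Since $F(\theta)$ is uniformly Lipschitz in time,
\begin{align}
F(\theta(t))=F_0+o(1),\qquad F(W^K(t))=F_0+o_*(1).
\label{eq:constant}
\end{align}

\emph{Step 3: conclusion.}
Step 1 and Lemma~\ref{lem:stable} prove (c), (d), and the lower bound in (b).
If $\gamma\le1$ and $t<T$, then Lemma~\ref{lem:unstable} and equation (\ref{eq:constant}) force $\Lambda(t)\le\lambda/\gamma$, which completes (b).
For (a), let $t<T$.
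Equation (\ref{eq:flow}) gives
\begin{align*}
\int_0^t\|\nabla F(\theta)\|^2=\int_0^t\nabla F(\theta)\cdot\nabla A(\theta)-F(\theta(t))+F(\theta_0).
\end{align*}
Since $\nabla A(\theta)=\dot\theta^K+o_*(1)$, this tends to zero by equations (\ref{eq:orth}) and (\ref{eq:constant}).
Hence $\int_0^t\|\dot\theta-\dot\theta^K\|=o_*(1)$.
The law of large numbers for the $K\times K$ matrix $\sigma^2\sum_j\dot y_j^K(\dot y_j^K)^\top$ gives
\begin{align*}
\|\dot W^K\|^2=\alpha s^2\|\dot y\|_2^2+o_*(1),\qquad\|\dot W^K\|_{\op}^2=\alpha s^2N(\dot y)^2+o_*(1).
\end{align*}
As $dL/dt=n\|\dot\theta\|^2$, the limits in (a) follow for $t<T$.
By equation (\ref{eq:speed}), the limiting gain of $L/n$ is at least $\alpha s^2\kappa^2\mu^2t$.
It cannot exceed $\Fa$, because $L\le0$ and $L(\theta_0)\ge-nF(\theta_0)$.
Thus $T<\infty$, and the case $t=T$ follows from the boundedness of the gradients. \qed

\section{Comparison of Initializations}
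\label{sec:comparison}

\subsection{Optimality of the transition point}

We prove Theorem~\ref{thm:optimal}.
Since $\mu\le\delta^2$, condition (\ref{eq:hyp}) implies $\lambda\le B$ and $\delta^2\lambda\le\eta$.
The constants $C$ and $c_1,c_2,\ldots>0$ below depend only on $B$.
We use the facts that $s\kappa=\E[z\tanh(sz)]$ increases with $s$ and that $\kappa$ is of order $\min(1,1/s)$.

\emph{Large $\gamma$.}
Given $x$, $f(x\cdot g;\|x\|^2)$ is the conditional mean of the odd function $s^{-1}\tanh(sX)$ of a standard Gaussian variable $X$, given a Gaussian variable with correlation $\|x\|\le\delta$.
By the Hermite expansion, its second moment is at most $\delta^2\min(1,s^{-2})$.
Using
\begin{align}
\|\E_x[x\,\psi(x)]\|^2\le\mu\,\E_x\psi(x)^2,
\label{eq:bessel}
\end{align}
we obtain $\|\dot y(0)\|_2\le C\kappa\delta\sqrt\mu\le C\kappa\mu/\lambda$.
Let $t_0:=c_1\lambda/(\mu\kappa_*)$ with $c_1$ small.
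Then $t_0\le T$ by Theorem~\ref{thm:dynamics}(c), and $N(\dot y)\ge\kappa\mu/2$ on $[0,t_0]$ by equation (\ref{eq:speed}).
Hence, for every $\gamma$,
\begin{align}
\ell(\gamma)\ge\frac{c_1s\kappa}{2\kappa_*}\ge c_2\,\alpha^{-1/4}\min(\sqrt\gamma,\eta^{-1/2}).
\label{eq:large}
\end{align}
For the second inequality, use $\kappa_*\le2\kappa$ if $\delta\le1/2$.
If $\delta>1/2$, use $\kappa_*\le1$ and $\alpha^{1/4}\ge1/(2\sqrt\eta)$.
We fix $\gamma_+=\gamma_+(B)>1$ with $c_2\sqrt{\gamma_+}>1$.
For small $\eta$, we then have $\ell(\gamma)>\alpha^{-1/4}$ for all $\gamma\ge\gamma_+$.

\emph{Estimates for $\gamma\le\gamma_+$.}
Use the time $u:=\kappa\mu t$, and write $y(u,\gamma)$, $\Lambda(u,\gamma)$, and
\begin{align*}
S(u,\gamma):=\int_0^uN(\partial_uy)\,du',\qquad u_\gamma:=\kappa\mu T(\gamma),\qquad\text{so that}\quad\ell(\gamma)=\sqrt\gamma\,\alpha^{1/4}S(u_\gamma,\gamma).
\end{align*}
At $\gamma=0$, set $y(u,0):=e^{uM}g$ with $M:=\operatorname{diag}(\mu_k/\mu)$.
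Then $\Lambda(u,0)=e^{2u}-1$ and $S(u,0)=e^u-1$.
Appendix~\ref{app:hebb} shows that, for $\gamma,\gamma'\in[0,\gamma_+]$ and $u\le B+1$,
\begin{align}
\|\partial_uy(u,\gamma)-\partial_uy(u,\gamma')\|_2\le C\eta|\gamma-\gamma'|,\qquad\nu\le C\eta u.
\label{eq:linear}
\end{align}
In particular, each of $N(y)$, $\Lambda$, and $S$ changes by at most $C\eta u|\gamma-\gamma'|$ when $\gamma$ is replaced by $\gamma'$.

For small $\eta$, $\Lambda(\cdot,1)$ increases with slope at least one on $[0,B+1]$.
Indeed, the $u$-derivative of $\E(a\cdot y)^2-1$ differs by at most $C\eta$ from that of $k_a(u):=a^\top e^{2uM}a-1$.
If $a$ nearly attains $\Lambda(u,1)$, then $k_a(u)\ge(2-C\eta)u$.
Since $k_a$ is convex and $k_a(0)=0$, its slope is at least $2-C\eta$ from $u$ onward, which proves the claim.
By Theorem~\ref{thm:dynamics}(b), $\Lambda(u_1,1)=\lambda$, and therefore
\begin{align}
c_3\lambda\le u_1\le\lambda,\qquad S(u_1,1)=\sqrt{1+\lambda}-1+E,\qquad|E|\le C\eta\lambda.
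\label{eq:critical}
\end{align}
Thus $\ell(1)=\ell_0(1)+\alpha^{1/4}E\le\alpha^{-1/4}$, because $\ell_0(1)\le\alpha^{-1/4}/2$.
This settles the range $\gamma\ge\gamma_+$.

\emph{The range $\gamma<1$.}
For $u\le u_1$, $\Lambda(u,\gamma)\le\lambda+C\eta\lambda(1-\gamma)<\lambda/\gamma$, so $u_\gamma>u_1$.
Between $u_1$ and $u_\gamma$, $N(y)$ has to grow to $\sqrt{1+\lambda/\gamma}$.
The triangle inequality for $N$ gives
\begin{align*}
S(u_\gamma,\gamma)\ge S(u_1,\gamma)+\sqrt{1+\lambda/\gamma}-N(y(u_1,\gamma))\ge\sqrt{1+\lambda/\gamma}-1+E-C\eta\lambda(1-\gamma).
\end{align*}
Multiplying by $\sqrt\gamma\,\alpha^{1/4}$ and using equation (\ref{eq:critical}), we obtain
\begin{align*}
\ell(\gamma)-\ell(1)\ge\ell_0(\gamma)-\ell_0(1)-C\eta\,\alpha^{-1/4}(1-\gamma).
\end{align*}
In this range $\ell_0(\gamma)=\alpha^{-1/4}/(\sqrt{\gamma+\lambda}+\sqrt\gamma)$, so $\ell_0(\gamma)-\ell_0(1)\ge c_4\alpha^{-1/4}(1-\gamma)$.
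Hence $\ell(\gamma)>\ell(1)$ for small $\eta$.

\emph{The range $1<\gamma\le\gamma_+$.}
For $u\le\lambda$, the correction term in equation (\ref{eq:glass}) is at most $C\eta\lambda(\gamma-1)$, because $s^2=\gamma\lambda$, $\nu\le C\eta\lambda$, and $\lambda(6+2\alpha^{1/4})\le C$.
By the slope bound and equation (\ref{eq:linear}), condition (\ref{eq:glass}) therefore holds for all $u\le u_1-C\eta\lambda(\gamma-1)$, with a suitably large $C$.
Theorem~\ref{thm:dynamics}(d) and $\partial_uS\le C$ give $S(u_\gamma,\gamma)\ge S(u_1,1)-C\eta\lambda(\gamma-1)$.
Since $S(u_1,1)\ge c_5\lambda$,
\begin{align}
\ell(\gamma)\ge\sqrt\gamma\,\{1-C\eta(\gamma-1)\}\,\ell(1).
\label{eq:above}
\end{align}
As $1-\gamma^{-1/2}\ge(\gamma-1)/(2\gamma_+)$, the right-hand side exceeds $\ell(1)$ when $C\eta<1/(2\gamma_+)$.

This proves that $\gamma=1$ is the unique minimizer.
For the last assertion of the theorem, we allow the ranges of $\gamma$ and $u$ in equation (\ref{eq:linear}), and the constants, to depend on the fixed $\gamma$.
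For $\gamma\le1$, the assertion follows from $\Lambda=(1+O(\eta))(e^{2u}-1)$, $S=(1+O(\eta))(e^u-1)$, and Theorem~\ref{thm:dynamics}(b).
For $\gamma>1$, it follows from equation (\ref{eq:above}) and $\ell_0(\gamma)=\sqrt\gamma\,\ell_0(1)$. \qed

\subsection{Noisy datasets and wide hidden layers}
\label{sec:examples}

Take any base dataset with leading eigenvalue $\bar\mu>0$, and let $D$ be the distribution obtained by flipping each entry independently with probability $(1-\delta)/2$.
The toy dataset of reference~\cite{YMT} is sampled from a distribution of this form.
The noise keeps the eigenvectors and multiplies $x$ by $\delta$, so $\mu=\delta^2\bar\mu$.
We may take $B=\max\{1,(\alpha\bar\mu)^{-1/2}\}$, and $\eta=\delta^2/\sqrt{\alpha\bar\mu}$.
Hence, for every $\alpha$, $\bc$ is the unique optimum when $\delta$ is small enough.
At $\alpha=1$, this optimum is Xavier initialization.

Next, fix any dataset and let $\alpha\to\infty$.
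Theorem~\ref{thm:optimal} gives $\ell(1)\sim\alpha^{-1/4}/2$ and
\begin{align*}
\liminf_{\alpha\to\infty}\frac{\ell(\gamma)}{\ell(1)}\ge\max\Big(\frac{\beta}{\bc},\frac{\bc}{\beta}\Big),
\end{align*}
with convergence to the right-hand side for $\gamma\le1$.
For $\gamma\le1$, Theorem~\ref{thm:dynamics} and the triangle inequality give $\ell\ge\ell_0$ without any condition.
Xavier initialization, $\sigma^2=2/(n+m)$, has $\gamma\le1$ and $\gamma\sqrt\alpha\le2$, and so it has $\ell\ge\sqrt3-\sqrt2$.
LeCun and He initializations with fan-in $n$ have $s=1$ and $s=\sqrt2$, so their distances are bounded below by a positive constant by the first inequality in equation (\ref{eq:large}).
All three thus lose a factor of order at least $\alpha^{1/4}$.

The critical initialization is also distinguished in terms of the unnormalized time.
For fixed $\gamma\le1$, the above estimates give $T(\gamma)\sim\lambda/(2\mu\gamma)$ as $\alpha\to\infty$.
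Theorem~\ref{thm:dynamics}(c) gives $T(\gamma)\ge\ln(1+\lambda)/(2\mu)$ for every $\gamma$.
Therefore $T(1)\sim\inf_\gamma T(\gamma)$, and no fixed $\gamma<1$ has this property.

\section{Summary and Future Studies}
\label{sec:summary}

We determined the exact gradient flow of an RBM with proportional layer sizes up to the onset of learning, for every Gaussian initialization scale.
For wide RBMs or noisy data, the onset distance has its unique minimum at the spin-glass transition point, whatever the dataset.
The condition $\gamma=1$ reads $(n\sigma^2)(m\sigma^2)=1$.
It sets the geometric mean of the forward and backward variance gains to one, whereas Xavier initialization sets their arithmetic mean to one.
This explains why the two rules agree at $\alpha=1$, a point raised in reference~\cite{YMT}.

Three issues remain.
First, our criterion is the onset, whereas the experiments of reference~\cite{YMT} compare log likelihoods at fixed epochs.
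The latter criterion cannot select $\bc$ at all times.
For $\gamma\le1$, $L(\theta_0)/n$ tends to $-\ln2-\alpha\{s^2/2-\E\ln\cosh(sz)\}$, which is strictly decreasing in $s$, so smaller weights give a larger likelihood at sufficiently early times.
Theorem~\ref{thm:dynamics} gives the growth of the likelihood up to the onset, but says nothing about later times.

Second, exact optimality is proved only under condition (\ref{eq:hyp}), and we have not computed $\eta_0$.
For $\gamma>1$, we have given a lower bound on the onset and not its value.
A matching bound should require a bipartite version of the susceptibility identity proved for the SK model in reference~\cite{Pei}.

Third, the proofs use the sign symmetry of the initial RBM and the exact gradient.
They do not cover $\{0,1\}$-valued hidden variables, nonzero initial biases, or the adam optimizer with sampled gradients.

\appendix
\section{Proof of Lemma \ref{lem:rigid}}
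\label{app:rigid}

The argument adapts the spectral approach to disorder chaos in reference~\cite{Chatterjee}.
For $0<\rho<1$, let $\bar F(W):=\E_{W'}F(\rho W+\sqrt{1-\rho^2}\,W')$, where $W'$ is an independent copy of $W_0$.
The function $F$ is $\sqrt\alpha$-Lipschitz in the operator norm, and $\E\|W_0\|_{\op}\le\sigma(\sqrt n+\sqrt m)=O(1)$.
Hence
\begin{align*}
\E\sup_{\|\Delta\|\le R}|\bar F(W_0+\Delta)-F(W_0+\Delta)|\le C\sqrt{1-\rho}.
\end{align*}
Since $\bar F$ is convex, $\bar F(W_0+\Delta)\ge\bar F(W_0)-R\|\nabla\bar F(W_0)\|$.
It thus suffices to show that $\E\|\nabla\bar F(W_0)\|^2\to0$ for each $\rho$.
The Hermite expansion gives
\begin{align*}
\E\|\nabla\bar F(W_0)\|^2=\sum_{k\ge0}\rho^{2k+2}H_k,\qquad H_k:=\frac{\sigma^{2k}}{k!}\|\E\nabla^{k+1}F(W_0)\|^2,\qquad\sum_kH_k=\E\|\nabla F(W_0)\|^2\le\alpha,
\end{align*}
where the derivatives are with respect to $W$.
Each entry of $\nabla^{k+1}F$ is $1/n$ times a joint cumulant of $k+1$ variables $v_ih_j$, and is bounded by $C_k/n$.
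Reversing a row or a column preserves $F$ and the law of $W_0$.
The mean of the entry therefore vanishes unless every row index and every column index occurs an even number of times.
There are at most $C_k(nm)^{(k+1)/2}$ such entries.
Thus $H_k=O(n^{-k}n^{-2}n^{k+1})=O(1/n)$ for each $k$, while the terms with $k\ge k_0$ sum to at most $\alpha\rho^{2k_0}$.
Letting $n\to\infty$, $k_0\to\infty$, and $\rho\to1$ completes the proof. \qed

\section{Comparison with a Uniform Bias}
\label{app:flat}

For a function $V:\{-1,1\}^m\to\mathbb R$, define
\begin{align*}
G(b):=\frac1n\E\ln\sum_he^{V(h)}\prod_{i=1}^n2\cosh\big(b_i+(W_0h)_i\big).
\end{align*}
This function is symmetric in the $b_i$, and even and $1/n$-Lipschitz in each of them.

\begin{lemma}
\label{lem:flat}
Let $\bar b:=\|b\|/\sqrt n$. For fixed $b_+$, $G(b)\le G(\bar b,\ldots,\bar b)+o(1)$, uniformly in $V$ and in $b\in[-b_+,b_+]^n$.
\end{lemma}

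By the uniformity in $V$, the lemma also holds when $h$ is restricted to any nonempty deterministic set.

\begin{proof}
We use two published facts.
Perturb a random Hamiltonian on $\{-1,1\}^m$ by $m^{1/3}\sum_{p\ge1}2^{-p}\omega_pX_p(h)$.
Here the $X_p$ are independent centered Gaussian processes with covariance $R_{\mathrm h}^p$, and the $\omega_p$ are independent and uniform on $[1,2]$.
\begin{itemize}
\item[(P1)] If the log partition function has variance $O(m)$, uniformly in $\omega\in[0,3]^{\mathbb N}$, then the absolute error in each Ghirlanda--Guerra identity for the overlap $R_{\mathrm h}$ tends to zero on average over $\omega$~\cite[Section 3.2]{PanBook}.
\item[(P2)] Suppose that the overlap arrays of a sequence of random measures on $\{-1,1\}^m$ converge in law to an array satisfying these identities.
Let $Y(h)$ be an independent centered Gaussian process with covariance $\alpha s^2R_{\mathrm h}$, and put $\psi(p):=\E\ln\langle\cosh(p+Y(h))\rangle$.
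Then $\psi(p)-\psi(0)$ converges to a pointwise limit of functions $\phi(p)-\phi(0)$, where each $\phi$ is obtained from $\ln\cosh$ by finitely many maps
\begin{align}
\phi\mapsto\varrho^{-1}\ln\E\exp\{\varrho\,\phi(\,\cdot+\sqrt\tau z)\},\qquad\varrho\in[0,1],\ \tau\ge0.
\label{eq:cole}
\end{align}
For $\varrho=0$, the map is the plain expectation.
\end{itemize}
Fact (P2) combines the ultrametricity theorem~\cite{PanUltra}, the approximation by Ruelle probability cascades, and the continuity of $\psi$ in the law of the overlaps~\cite[Sections 1.3, 2.3, 2.4, and 3.5]{PanBook}.

Each such $\phi$ is even and satisfies $\phi'''\le0$ on $[0,\infty)$.
This property goes back to Ellis, Monroe, and Newman~\cite{EMN}, and we recall a proof.
It holds for $\ln\cosh$.
Along the map (\ref{eq:cole}), $\partial_\tau\phi=(\phi''+\varrho\phi'^2)/2$, so $\upsilon:=\phi'''$ solves
\begin{align*}
\partial_\tau\upsilon=\tfrac12\upsilon''+\varrho\phi'\upsilon'+3\varrho\phi''\upsilon,\qquad\upsilon|_{p=0}=0.
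\end{align*}
The solution and the coefficients are bounded, so the maximum principle preserves $\upsilon\le0$ on the half-line.
Hence $\phi'(p)/p$ is nonincreasing for $p>0$, i.e., $\phi(\sqrt{\,\cdot\,})$ is concave.
The limit in (P2) inherits this concavity.

Let $\pi_b$ be the empirical distribution of the $b_i$.
Replacing the $b_i$ by independent samples from $\pi_b$ changes $G$ by $O(n^{-1/2})$, since this is the order of the mean Wasserstein distance between a distribution on a bounded interval and its empirical version.
Adding the perturbation to $V$ changes $G$ by $O(n^{-1/3})$.
Now replace the sampled biases by $\bar b$, one at a time.
For given $\omega$, the $i$th replacement changes $nG$ by
\begin{align*}
d_i(\omega):=\psi(\bar b)-\int\psi\,d\pi_b,
\end{align*}
where $\psi$ is formed from the Gibbs measure of $h$ without the visible unit $i$, and $Y(h)=(W_0h)_i$.
It suffices to show that $\E_\omega d_i\ge-o(1)$, uniformly in $i$, $V$, and $b$.

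Suppose instead that $\E_\omega d_i\le-\epsilon$ along a sequence of $(n,i,V,b)$.
As $|d_i|\le2b_+$, the event $d_i\le-\epsilon/2$ has probability bounded away from zero.
The variance condition in (P1) holds by the Efron--Stein and Gaussian Poincar\'e inequalities.
We apply Markov's inequality to a weighted sum of the errors in countably many identities, namely those with monomial test functions.
This gives $\omega^{(n)}$ in the above event along which all these errors tend to zero.
Along a subsequence, the overlap arrays and $\pi_b$ converge.
The functions $\psi-\psi(0)$ are even and $1$-Lipschitz, so by (P2) they converge locally uniformly to a concave function of $p^2$.
Since $\int p^2\,d\pi_b=\bar b^2$, Jensen's inequality gives $\liminf d_i(\omega^{(n)})\ge0$, a contradiction.
\end{proof}

\section{Derivation of Equations (\ref{eq:consistent}) and (\ref{eq:linear})}
\label{app:hebb}

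The bias components of $\nabla A$ have norm $O(n^{-1/2})$.
The $j$th column of $\nabla_WA(\theta^K)$ is $\sigma\E_D[v\,\psi_j(v)]/\sqrt n$, where
\begin{align*}
\psi_j(v):=s^{-1}\tanh\big(s\{x^K(v)\cdot y_j^K+\xi_j(v)\}\big),\qquad\xi_j(v):=s^{-1}v^\top P_\perp w_j(0).
\end{align*}
The Gaussian process $\xi_j$ is independent of $y_j$ and has covariance $k(v,v')=v^\top P_\perp v'/n$.
In particular, its variance is $1-\|x^K(v)\|^2$.
We divide the column by $\sigma$ and estimate its parts.

The component orthogonal to $U$ has squared norm at most $\mu_{K+1}^{(n)}/s^2$, as in equation (\ref{eq:bessel}).
The component along $U$ is $\E_D[x^K(v)\psi_j(v)]$.
The covariance of $1$-Lipschitz functions of two jointly Gaussian variables is bounded in absolute value by that of the variables.
Given $y_j$, the total variance of this component is therefore at most
\begin{align*}
\E_{v,v'}|k(v,v')|\le\Big(\sum_{l>K}(\mu_l^{(n)})^2\Big)^{1/2}\le(\mu_{K+1}^{(n)})^{1/2}.
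\end{align*}
Its conditional mean is $\E_D[x^Kf(x^K\cdot y_j^K;\|x^K\|^2)]$.
As $n\to\infty$, $\E_D$ can be replaced by $\E_x$, because the integrand is bounded and continuous.
As $K\to\infty$, the result differs from $\dot y_j^K$ by a term that vanishes in mean square, by dominated convergence.
Summing over $j$ and using $m\sigma^2=\alpha s^2$ and $\mu_{K+1}\to0$, we obtain equation (\ref{eq:consistent}).

For equation (\ref{eq:linear}), note that $s^2=\gamma\lambda$ is bounded, so $\kappa$ is bounded below.
In the time $u$, the flow is
\begin{align}
\partial_uy=\mu^{-1}\E_x\big[x\,f_\gamma(x\cdot y;\|x\|^2)\big],\qquad f_\gamma:=f/\kappa,\qquad f_0(p;q):=p,
\label{eq:uflow}
\end{align}
and its vector field is $1/\kappa$-Lipschitz.
Put $X:=p+\sqrt{1-q}\,z$ and $k_0(w):=\sech^2(sw)$.
Then $\partial_pf_\gamma=1+\{\E k_0(X)-\E k_0(z)\}/\E k_0(z)$.
Both $k_0$ and $k_1:=\partial k_0/\partial(s^2)$ are even and have uniformly bounded second derivatives, and $k_1(0)=0$.
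Hence $|\E k_l(X)-\E k_l(z)|\le C(p^2+q)$ for $l=0,1$, and $|\E k_1(z)|\le C$.
Differentiating in $s^2$ and integrating in $p$ gives, for $q\le\delta^2$,
\begin{align*}
|f_\gamma(p;q)-f_{\gamma'}(p;q)|\le C\lambda|\gamma-\gamma'|(\delta^2|p|+|p|^3).
\end{align*}
By equation (\ref{eq:convex}), $\E(x\cdot y)^6\le C\delta^6$ for bounded $u$.
By equation (\ref{eq:bessel}), changing $\gamma$ to $\gamma'$ in the vector field of equation (\ref{eq:uflow}) thus changes it, along the flow, by at most $C\lambda\delta^3\mu^{-1/2}|\gamma-\gamma'|=C\eta|\gamma-\gamma'|$ in the norm $\|\cdot\|_2$.
Gronwall's inequality gives the first bound in equation (\ref{eq:linear}).

Finally, let $\zeta:=a\cdot y(u,\gamma)$, and let $\zeta'$ be the Gaussian variable $a\cdot y(u,0)$ rescaled to the variance of $\zeta$.
Then $\|\zeta-\zeta'\|_2\le C\eta u$, the sixth moments are bounded, and the first three moments agree by symmetry.
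In the definition of $\nu$, we may therefore subtract the cubic Taylor polynomial of $\varphi$, after which $|\varphi'(p)|\le|p|^3/6$.
The Cauchy--Schwarz inequality gives $|\E\varphi(\zeta)-\E\varphi(\zeta')|\le C\eta u$, which is the second bound.

\end{document}
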